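\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MDI}{\mathrm{MDI}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dstump}{\textsc{DStump}}

\title{Sparse Recovery with Decision Stumps\\
Does Not Extend to Trees of Arbitrary Height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision stumps recover the $s$ active features of a $p$-dimensional linear
model from $O(s\log p)$ samples. This was shown by Banihashem, Hajiaghayi and
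Springer, who proposed extending the analysis to trees of arbitrary height. We
prove that greedy trees admit no such guarantee. Let $s=p^{\gamma+o(1)}$ be at
least a fixed power of $\log p$, and let half of the nonzero coefficients be
$\rho<1$ times the others. A greedy tree of any height, with median or optimal
splits, misses nearly half of the support unless it has
$p^{\min\{\kappa,1\}-o(1)}$ samples, where
$\kappa=\gamma+(1-\rho+\rho\sqrt\gamma)^2$. Trees can therefore need
polynomially many samples where stumps need polylogarithmically many. For median
splits we also determine the exact worst-case exponent for recovery by impurity
importance, whenever it is below one. It is the same expression with $\rho$
replaced by $\rho/(\rho+\sqrt2(1-\rho))$. Between the two exponents, adding
samples can turn success into failure.
\end{abstract}

\section{Introduction}

Tree based methods are commonly used to decide which features matter. The
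simplest such method, \dstump{} \citep{Kazemitabar2017}, fits a tree with one
split to each feature and ranks the features by the quality of the fit.
\citet{BHS2023} proved that it finds the support of an $s$-sparse linear model
with comparable coefficients from $O(s\log p)$ samples, which is the optimal
order. They closed by proposing an extension to trees of arbitrary height.

That is the case which arises in practice. One grows a deep tree, or a forest,
and credits each feature with the impurity removed by its splits. A deep tree
fits the data much better than a stump, so one might expect it to select
features about as well. However, \dstump{} records the score of every feature,
whereas a tree records only the winner at each node. In a large node, a slightly
weaker feature loses to the stronger ones. In a small node, it loses to the best
of the many inactive features. Its best chance lies at the node size where these
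two kinds of competition meet, and even there it needs a rare fluctuation. We
compute the probability of that fluctuation and show that it governs the sample
complexity.

Section~\ref{sec:results} summarizes the results and Section~\ref{sec:related}
compares them with earlier work. Section~\ref{sec:alg} defines the model and the
algorithm. The theorems are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}, with the routine estimates placed in the appendix.
Section~\ref{sec:conclusion} lists what remains open.

\section{Our Results}\label{sec:results}

We use the linear design of \citet{BHS2023}: independent uniform features,
Gaussian noise, and $s$ nonzero coefficients of order $s^{-1/2}$. We assume that
their magnitudes are within a factor $\rho\in(0,1)$ of one another, and that
$s=p^{\gamma+o(1)}$ with $\gamma\in[0,1)$. Define
\begin{equation}\label{eq:kappa}
 \lambda(\rho)=1-\rho+\rho\sqrt\gamma,\qquad
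 \kappa(\rho)=\gamma+\lambda(\rho)^2,\qquad
 \rho_*=\frac{\rho}{\rho+\sqrt2\,(1-\rho)} .
\end{equation}
On this scale \dstump{} needs $p^{\gamma+o(1)}$ samples. We prove the following.
\begin{itemize}
\item A greedy tree needs $p^{\min\{\kappa(\rho),1\}-o(1)}$ samples merely to
split on every active feature. This holds for both splitting rules and for any
stopping or pruning. The same data are used at every level, and no balance
condition is imposed on the splits. A forest of $B$ subsampled trees can lower
this bound by at most a factor $B$.
\item For the median split we prove a matching upper bound. When $n=p^\nu$ with
$\nu<1$, the worst-case threshold for recovery by impurity importance is exactly
$\nu=\kappa(\rho_*)$.
\item For $\kappa(\rho)<\nu<\min\{\kappa(\rho_*),1\}$, recovery by the median
tree is not monotone in the sample size. Multiplying $n$ by a constant between
one and two can take the success probability from $1-o(1)$ to $o(1)$.
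\end{itemize}
For example, let $\rho=\frac12$ and $s=\lceil\log^{50}p\rceil$. Stumps succeed
with $O(\log^{51}p)$ samples. The optimal-split tree (CART) needs at least
$p^{1/4-o(1)}$, and the worst-case threshold for the median tree is
$p^{6-4\sqrt2+o(1)}$, with $6-4\sqrt2\approx0.343$. Note also that
$\kappa(\rho)>2\gamma$ for every $\rho<1$. So when $\gamma<\frac12$, any fixed
imbalance between the coefficients forces more than $s^2\log p$ samples. This is
the bound on stumps that \citet{BHS2023} set out to improve.

\section{Related Work}\label{sec:related}

\citet{Kazemitabar2017} proved that median stumps need $O(s^2\log p)$ samples.
\citet{KT2021} came within logarithmic factors of $s\log p$ for optimal stumps,
and \citet{BHS2023} obtained $O(s\log p)$ for both rules. For deep trees,
\citet{Scornet2020} proved that impurity importance is consistent in additive
models of fixed dimension. \citet{Li2019} bounded the total importance given to
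inactive features. Neither determines how many samples a deep tree needs in
order to find a growing support.

Existing lower bounds for trees have other causes. \citet{TAY2021} show that
honest trees predict additive functions slowly because they average within
leaves. That bound applies even to trees that know the support.
\citet{SZ2020} and \citet{TKB2024} study interactions such as parities, where
greedy trees fail because the marginal signal is absent or very small. In our
instances every active feature has enough marginal signal for a stump to find
it.

The fact that strong features can \emph{mask} weak ones is well known
\citep{CART1984,Louppe2013}. The closest formal statement we know is Theorem 4.9
of the recent preprint \citet{Noise2026}. It shows that population CART in a
linear model does not split on the weakest feature up to a depth determined by
the coefficients and the number of candidate features. A population analysis
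does not give our result. In a finite sample, noise is what eventually removes
the mask, and it sets the exponent. To our knowledge, neither a superpolynomial
gap between stumps and trees in this model nor an exact exponent was known.

Several of our tools are borrowed. Uniform concentration over boxes follows
\citet{WW2015}. Comparing an active feature with an independent one and then
using symmetry is in the spirit of the coupling of \citet{TKB2024}. Measuring
scores in units of $\sqrt{2\log p}$ is standard for sparse normal means
\citep{DJ2004}. The main additional obstacle is that optimal splits tend to cut
off very few samples \citep{CART1984,CKT2022}, so we have no useful bound on the
height. Lemma~\ref{lem:compete} avoids the need for one.

\section{Algorithm Description}\label{sec:alg}

\subsection{Notation and Problem Setup}

The entries of $X\in\R^{n\times p}$ are i.i.d.\ uniform on $[0,1]$, and $X^j$
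denotes the $j$-th column. The responses are
\[
 Y_i=\sum_{j=1}^p\beta_j\bigl(X_{ij}-\tfrac12\bigr)+W_i ,
\]
where the $W_i\sim N(0,1)$ are i.i.d.\ and independent of $X$. The centering
does not affect any split. Let $S$ be the support of $\beta$, and write
$L=\log p$, $b=\|\beta\|_\infty$ and
$\sigma^2=\operatorname{Var}(Y_i)=1+\|\beta\|_2^2/12$.

We fix $\rho\in(0,1)$ and $\gamma\in[0,1)$, and let $p\to\infty$ with
\[
 s=s(p)\ge L^{50},\qquad (\log s)/L\to\gamma,\qquad n\le p .
\]
We have not optimized the power $50$. The parameter class is
\[
 \mB=\Bigl\{\beta:\ |S|=s,\ \ 1\le\|\beta\|_2\le2,\ \
 \min_{j\in S}|\beta_j|\ge\rho b\Bigr\},
\]
on which $b=\Theta(s^{-1/2})$. By Corollary 5.2 of \citet{BHS2023}, \dstump{}
recovers $S$ on $\mB$ from $O(s\log p)$ samples. We call $\beta\in\mB$
\emph{two-level} if $\lceil s/2\rceil$ coefficients equal $b$ and
$\lfloor s/2\rfloor$ equal $\rho b$. The corresponding features are
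\emph{strong} and \emph{weak}.

The constants $c,C>0$ and all asymptotic notation may depend on the fixed
parameters and on the sequence $s(p)$. They are uniform in $n$ and $\beta$. An
event is \emph{very likely} if it has probability $1-O(p^{-5})$. We use the
Hoeffding and Chernoff bounds and standard sub-Gaussian and sub-exponential
concentration \citep{Vershynin2018}, together with the following facts.
\begin{enumerate}[label=(\textbf{P\arabic*}),leftmargin=*]
\item\label{P1} (Bernstein.) A sum of independent centered variables, each
bounded by $K$ and with total variance $V$, exceeds $C(\sqrt{Vt}+Kt)$ in
absolute value with probability at most $2e^{-t}$.
\item\label{P2} (Dvoretzky--Kiefer--Wolfowitz; \citealp{Massart1990}.) The
empirical distribution function of $m$ i.i.d.\ variables is uniformly within $t$
of the true one, except with probability $2e^{-2mt^2}$.
\item\label{P3} (G\"artner--Ellis; \citealp[Theorem 2.3.6]{DZ1998}.) If random
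variables $N=N_p$ satisfy $L^{-1}\log\E e^{tLN}\to t^2/4$ for all $t\in\R$, then
$\Pr(\pm N\ge x)=p^{-x^2+o(1)}$ for all $x>0$.
\end{enumerate}

\subsection{Greedy Trees}

A node is a set $A\subseteq[n]$ of $m=|A|$ samples, with mean response
$\bar Y_A$. The split $(j,\ell)$ sends the $\ell$ samples with the smallest
values of $X_{ij}$ to $A^-$ and the others to $A^+$. Its \emph{gain} is the
decrease in the residual sum of squares,
\[
 G=\frac{\ell(m-\ell)}{m}\,\bigl(\bar Y_{A^+}-\bar Y_{A^-}\bigr)^2 .
\]
To include random forests, we let each node examine a fixed fraction
$\alpha\in(0,1]$ of the features. An ordinary tree has $\alpha=1$. The
randomness comes from i.i.d.\ uniform \emph{priorities} $\omega_{A,j}$, drawn
independently of the data for all $A$ and $j$.

\begin{algorithm}[H]
\caption{\textsc{Grow}$(A)$}\label{alg:grow}
\begin{algorithmic}[1]
\If{$|A|=1$} \Return \EndIf
\State The \emph{candidates} are the $\lceil\alpha p\rceil$ features $j$ with
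largest $\omega_{A,j}$.
\State Allow $(j,\ell)$ if $j$ is a candidate and $\ell=\lfloor|A|/2\rfloor$
(median split) or $1\le\ell<|A|$ (optimal split).
\State Choose the allowed split of largest gain. Break ties by larger priority,
then by smaller $\ell$.
\State Call \textsc{Grow}$(A^-)$ and \textsc{Grow}$(A^+)$.
\end{algorithmic}
\end{algorithm}

Let $T$ be the tree built by \textsc{Grow}$([n])$. The \emph{mean decrease in
impurity} $\MDI_j$ is $1/n$ times the total gain of the splits of $T$ on feature
$j$. We say that $T$ \emph{recovers} $S$ if
$\min_{k\in S}\MDI_k>\max_{j\notin S}\MDI_j$. In this language, \dstump{} ranks
the features by their best gains at the root.

\section{Main Results}\label{sec:main}

\subsection{Trees of Arbitrary Height}

Our first theorem bounds the chance that a weak feature appears anywhere in the
fully grown tree.

\begin{theorem}\label{thm:lower}
Let $\beta$ be two-level and let $k$ be a weak feature. For either splitting
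rule and any fixed $\alpha\in(0,1]$,
\[
 \Pr(T\text{ splits on }k)\le n\,p^{-\min\{\kappa(\rho),1\}+o(1)} .
\]
\end{theorem}

\begin{corollary}\label{cor:forest}
Let $\beta$ be two-level and fix $\eps>0$. Grow $B$ trees by
Algorithm~\ref{alg:grow}, each on a subset of the $n$ samples chosen
independently of the data, and stop or prune them in any way. If
$Bn\le p^{\min\{\kappa(\rho),1\}-\eps}$, then with probability $1-o(1)$ at least
$(\frac12-o(1))s$ active features appear in none of the trees.
\end{corollary}

Thus recovery fails for every importance measure that gives all unused features
the same value. This includes MDI and permutation importance.

The exponent has a simple informal explanation. Define
\[
 a(m)=\frac{b\sqrt m}{4\sigma\sqrt{2L}},\qquad
 \psi(a)=\max\{1,\,a+\sqrt\gamma\}-\rho a\quad(a\ge0).
\]
After normalization, a strong feature at a node of size $m$ has signal $a=a(m)$,
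and a weak one has signal $\rho a$. The noise exceeds $x$ with probability about
$p^{-x^2}$. The best inactive feature therefore scores $1$, and the best strong
feature scores $a+\sqrt\gamma$. A weak feature wins with probability about
$p^{-\psi(a)^2}$. The minimum of $\psi$ is $\psi(1-\sqrt\gamma)=\lambda(\rho)$,
and there are $np^{-\gamma+o(1)}$ disjoint nodes of the corresponding size.

\subsection{The Exact Threshold for Median Splits}

In a median tree, the node sizes are within one of the numbers $n2^{-h}$, so the
most favorable size may be skipped. We therefore set
\[
 \Lambda=\Lambda(\beta,n)=\min_{h\in\mathbb Z}\psi\bigl(a(n2^{-h})\bigr),
 \qquad a_*=\frac{1-\sqrt\gamma}{\rho+\sqrt2\,(1-\rho)} .
\]
The function $\psi$ decreases up to $1-\sqrt\gamma$ and increases afterwards.
Also $a_*<1-\sqrt\gamma<\sqrt2a_*$ and
$\psi(a_*)=\psi(\sqrt2a_*)=\lambda(\rho_*)$. Hence the minimum is attained at
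the unique $h$ with $a(n2^{-h})\in[a_*,\sqrt2a_*)$, and
\begin{equation}\label{eq:range}
 \lambda(\rho)\le\Lambda\le\lambda(\rho_*)<1 .
\end{equation}

\begin{theorem}\label{thm:median}
Consider the median split.
\begin{enumerate}[label=(\alph*)]
\item Theorem~\ref{thm:lower} holds with $\gamma+\Lambda^2$ in place of
$\kappa(\rho)$.
\item Let $\alpha=1$, let $\beta\in\mB$ be arbitrary, and fix $\eps>0$. If
$p^{\gamma+\Lambda^2+\eps}\le n\le p^{1-\eps}$, then with probability $1-o(1)$,
\[
 \min_{k\in S}n\,\MDI_k\ge p^{\eps/2}\qquad\text{and}\qquad
 \max_{j\notin S}n\,\MDI_j=O(L^2).
\]
\end{enumerate}
\end{theorem}

In part (b), the set $\{j:n\,\MDI_j\ge L^3\}$ equals $S$, so $s$ need not be
known. Taking the best and the worst value of $\Lambda$ gives the following.

\begin{corollary}\label{cor:sharp}
Consider the median split with $\alpha=1$, and fix $\nu\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
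\item For $n=\lfloor p^\nu\rfloor$, the probability
$\inf_{\beta\in\mB}\Pr(T\text{ recovers }S)$ tends to $1$ if
$\nu>\kappa(\rho_*)$ and to $0$ if $\nu<\kappa(\rho_*)$.
\item Suppose $\kappa(\rho)<\nu<\kappa(\rho_*)$. For every two-level $\beta$
there are sample sizes $n_1<n_2<2n_1$ of order $p^\nu$ such that $T$ recovers
$S$ with probability $1-o(1)$ from $n_1$ samples, and with probability $o(1)$
from $n_2$ samples.
\end{enumerate}
\end{corollary}

Both corollaries are proved in the appendix.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Put
\[
 m_0=s/L,\qquad M=sL^3,\qquad\delta=L^{-14}.
\]
A node is \emph{small} if $|A|<m_0$, \emph{large} if $|A|>M$, and \emph{medium}
otherwise. Let $V_A=\sum_{i\in A}(Y_i-\bar Y_A)^2$. Let $v_A$ be the unit vector
with entries $(Y_i-\bar Y_A)/\sqrt{V_A}$ on $A$ and zero elsewhere. A medium
node is \emph{regular} if $V_A\ge1$ and $\|v_A\|_\infty\le C_0L^5/\sqrt s$,
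where $C_0$ is a large constant. The \emph{score} of a split with $\hat u=\ell/m$
is
\begin{equation}\label{eq:score}
 \sqrt{\frac{mG}{2LV_A}}
 =\frac{\bigl|\sum_{i\in A^+}v_{A,i}\bigr|}{\sqrt{2L\hat u(1-\hat u)}} .
\end{equation}
At a given node, scores and gains order the splits in the same way.

The \emph{trace} of an entry $X_{ij}$ is the entry itself if it lies outside
$[\delta,1-\delta]$, and a blank symbol otherwise. A split on $j$ is an
\emph{end split} if $X_{ij}<\delta$ throughout $A^-$ or $X_{ij}>1-\delta$
throughout $A^+$. All other splits are \emph{interior}. The traces determine the
end splits of a node and the partitions they induce. Every threshold that
realizes an interior split lies in $[\delta,1-\delta]$.

\paragraph{Leaving out one feature.}
Let $T^{-k}$ be grown with the same responses, priorities and candidates as $T$,
but with splits on $k$ forbidden. We say that $k$ \emph{wins} at a node of
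$T^{-k}$ if Algorithm~\ref{alg:grow} would prefer some allowed split on $k$ to
the split chosen there. Along any path, $T$ agrees with $T^{-k}$ up to the first
node where $k$ wins, and $T$ splits that node on $k$. In particular, $T$ splits
on $k$ if and only if $k$ wins somewhere.

Let $\mF_k$ be generated by $Y$, the priorities and all columns other than
$X^k$. It determines $T^{-k}$ and the vector $R^k=W+\beta_k(X^k-\frac12)$. By
Bayes' rule, the entries $X_{ik}$ are independent given $\mF_k$, with densities
proportional to
\[
 \exp\bigl(\beta_kR^k_i(x-\tfrac12)-\tfrac12\beta_k^2(x-\tfrac12)^2\bigr).
\]
If $\|R^k\|_\infty=O(\sqrt L)$, these densities have the form
\begin{equation}\label{eq:density}
 1+\theta_i(x-\tfrac12)+O(L/s),\qquad
 \|\theta\|_\infty=O\bigl(\sqrt{L/s}\bigr),
\end{equation}
with $\theta=\beta_kR^k$. If we further condition the entries to lie in an
interval of length $w$ and rescale it to $[0,1]$, then \eqref{eq:density} holds
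with $\theta=w\beta_kR^k$.

For a medium node define the signal levels
\[
 a_A=\frac{b\,|\langle v_A,W\rangle|}{4\sqrt{2L}},\qquad
 \mu_{A,k}=\frac{\beta_k\langle v_A,R^k\rangle}{4\sqrt{2L}} .
\]
We have $b\|v_A\|_1\le b\sqrt M=O(L^{3/2})$. So changing each coordinate of $W$
or $R^k$ by $O(L^{-2})$ changes these quantities by $O(1/L)$. In particular,
\begin{equation}\label{eq:mu}
 |\mu_{A,k}|=(|\beta_k|/b)\,a_A+O(1/L).
\end{equation}

The next two lemmas are proved in the appendix. The first describes the scores
of one column at one node. Let $\Gamma$ be the set of multiples of
$1/(2p^{10})$ in $[0,1]$, and let $\Gamma_\delta=\Gamma\cap[\delta,1-\delta]$.

\begin{lemma}\label{lem:column}
Let $|A|\le M$, and let $(\xi_i)_{i\in A}$ be independent with densities
\eqref{eq:density} on $[0,1]$. Let $v\in\R^A$ be a fixed vector with
$\|v\|_2=1+O(1/L)$ and $\|v\|_\infty\le L^{-19}$. For $u\in\Gamma_\delta$ put
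\[
 N_v(u)=\frac{\sum_iv_i\bigl(\ind{\xi_i>u}-\Pr(\xi_i>u)\bigr)}
 {\sqrt{2Lu(1-u)}},\qquad
 \mu=\frac{\langle v,\theta\rangle}{4\sqrt{2L}} .
\]
\begin{enumerate}[label=(\roman*)]
\item Uniformly in $u$ and in $x$ in compact subsets of $(0,\infty)$, we have
$\Pr(\pm N_v(u)\ge x)=p^{-x^2+o(1)}$. Moreover,
\[
 \frac{\sum_iv_i\bigl(\ind{\xi_i>u}-(1-u)\bigr)}{\sqrt{2Lu(1-u)}}
 =N_v(u)+2\sqrt{u(1-u)}\,\mu+o(1).
\]
\item Let $v'$ be another such vector with $\|v-v'\|_2\le L^{-8}$. With
probability $1-O(p^{-7})$, we have $N_v(u)-N_{v'}(u')=o(1)$ for all
$u,u'\in\Gamma_\delta$ with $|u-u'|\le L^{-16}$.
\item Let $A$ be regular and $v=v_A$, and use $\xi$ as a feature column. With
probability $1-O(p^{-7})$, each interior split has score
$|N_v(u)+2\sqrt{u(1-u)}\,\mu|+o(1)$ for some $u\in\Gamma_\delta$, and the median
split has score $|N_v(\frac12)+\mu|+o(1)$.
\end{enumerate}
\end{lemma}

The second lemma collects the consequences of uniform concentration.

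\begin{lemma}\label{lem:shape}
Fix $\beta\in\mB$, $k\in S$, and a set $J$ of at least $L^2$ features. For each
of the trees $T$ and $T^{-k}$, the following is very likely.
\begin{enumerate}[label=(\alph*)]
\item We have $\|Y\|_\infty,\|W\|_\infty=O(\sqrt L)$, and every node has at
least $\alpha|J|/2$ candidates in $J$.
\item The split chosen at a large node $A$ has gain at least $c|A|/s$. If
$\beta$ is two-level and $k$ is weak, then $k$ wins at no large node of
$T^{-k}$.
\item Every medium node $A$ is regular. For all but $O(L)$ features $j$, at most
$3\delta M$ samples $i\in A$ have $X_{ij}\notin[\delta,1-\delta]$.
\item For the median split, every medium node has $V_A=(\sigma^2+o(1))|A|$ and
$a_A=(1+o(1))\,a(|A|)$. Every split on an inactive feature has gain $O(L^2)$.
Along any path, each feature is used at $O(\log L)$ nodes that are not small.
\end{enumerate}
\end{lemma}

\subsection{The Competition at a Medium Node}

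We now show that \emph{every} medium node has a competitor as good as the
informal calculation predicts. A union bound over all paths is too expensive,
because a path may contain many end splits. The idea is to reveal all traces
first. After that, end splits cost nothing to describe, and few features can
have interior splits.

\begin{lemma}\label{lem:compete}
Fix $\eps>0$, $\beta\in\mB$ and $k\in S$. Very likely, the split chosen at each
medium node $A$ of $T^{-k}$ has score at least $1-\eps$. If $\beta$ is two-level
and $k$ is weak, then very likely each such score is also at least
$a_A+\sqrt\gamma-\eps$.
\end{lemma}

\begin{proof}
For the first claim, let $J$ consist of $\lfloor p/2\rfloor$ inactive features
and put $g=1$. For the second, let $J$ consist of $\lceil sL^{-22}\rceil$ strong
features and put $g=\gamma$. In both cases $k\notin J$, $|J|=p^{g+o(1)}$ and
$|J|\ge L^{28}$. The features in $J$ share a coefficient $\beta_J\in\{0,b\}$.
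Define
\[
 R=W+\beta_J\sum_{j\in J}(X^j-\tfrac12),\qquad
 \mu_A=\frac{\beta_J\langle v_A,R\rangle}{4\sqrt{2L}} .
\]
Since $|J|\beta_J^2=O(L^{-22})$, Hoeffding's inequality gives
\begin{equation}\label{eq:RW}
 \Pr\bigl(\|R-W\|_\infty>L^{-2}\bigr)\le e^{-cL^{18}} .
\end{equation}
Outside this event, $|\mu_A|=(\beta_J/b)a_A+O(1/L)$ at all medium nodes. As
$\eps$ is arbitrary, it suffices to find at each medium node an allowed split on
a feature of $J$ with score at least
\[
 t_A=|\mu_A|+\sqrt g-\eps .
\]
If $g>0$ we may assume $\eps<\sqrt g$. We treat the optimal split first.

\emph{Step 1: describing a node.} For $D\subseteq[p]\setminus\{k\}$, grow $T_D$
like $T^{-k}$, but allow only end splits on features outside $D$. A node with no
allowed split becomes a leaf. Let $A$ be a node of $T^{-k}$, and let $D$ be the
set of features that have an interior split above $A$. Then $A$ is a node of
$T_D$, because each split above $A$ remains available and remains the best one.

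Let $K=\lceil2L/\delta\rceil$. If $|D|\ge K$, then the samples of $A$ lie in a
region obtained by restricting each of $K$ coordinates to $[\delta,1]$ or to
$[0,1-\delta]$. There are at most $(2p)^K$ such regions, and each has volume at
most $p^{-2}$. The probability that one of them contains $m_0$ samples is at
most $(2p)^K(np^{-2})^{m_0}$. So, very likely, every medium node of $T^{-k}$ is
a node of some $T_D$ with $|D|<K$.

\emph{Step 2: one competitor.} Fix such a set $D$ and an index at most $2n$. Let
$A$ be the node of $T_D$ with that index in breadth-first order, if there is
one. Let $\mF$ be generated by $Y$, the priorities, all traces, and the columns
in $D\cup([p]\setminus J)$. It determines $A$, $R$ and $t_A$. It also determines
the set $J_A$ of candidates $j\in J\setminus D$ that have at most $3\delta M$
entries outside $[\delta,1-\delta]$ on $A$. Let $E\in\mF$ be the event that $A$
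is regular, $\|R\|_\infty\le C\sqrt L$ and $|J_A|\ge\alpha|J|/4$. On $E$ we have
$t_A=O(L^{3/2})$.

For $j\in J_A$, let $U_j$ be the event that an allowed split of $A$ on $j$ has
score at least $t_A$. Condition on $\mF$ and $\mF_j$, that is, on $\mF_j$ and
the traces of column $j$. We claim that on
$E\cap\{\|R^j-R\|_\infty\le2L^{-2}\}$, the conditional probability of $U_j$ is
at least
\begin{equation}\label{eq:q}
 q=p^{-(\sqrt g-\eps/2)^2-o(1)}\ \text{ if }g>0,\qquad
 q=\tfrac12\ \text{ if }g=0 .
\end{equation}
If an end split on $j$ has score at least $L^2$, then $U_j$ holds. Otherwise
apply \eqref{eq:score} to the splits at thresholds $\delta$ and $1-\delta$. Each
cuts off at most a fraction $3\delta M/m_0=3L^{-10}$ of $A$. Hence the sums of
$v_{A,i}$ over $\{X_{ij}<\delta\}$ and over $\{X_{ij}>1-\delta\}$ are both
$O(L^{-5/2})$.

Let $v$ be the restriction of $v_A$ to the remaining samples. By regularity,
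\[
 \|v_A-v\|_2^2=O(\delta ML^{10}/s)=O(1/L),\qquad
 b\|v_A-v\|_1=O(\delta L^8).
\]
After rescaling, the entries of column $j$ on these samples satisfy
\eqref{eq:density} with $\theta=(1-2\delta)\beta_JR^j$. The quantity $\mu$ of
Lemma~\ref{lem:column} is therefore $\mu_A+o(1)$. Since $\sum_iv_{A,i}=0$, part
(i) of that lemma gives
\[
 \frac{\sum_{i\in A}v_{A,i}\ind{X_{ij}>\frac12}}{\sqrt{L/2}}
 =N_v(\tfrac12)+\mu_A+o(1).
\]
As $\hat u(1-\hat u)\le\frac14$, the absolute value of the left side is a lower
bound on the best score of $j$. If $g>0$, then $U_j$ holds whenever
$N_v(\frac12)$ exceeds $\sqrt g-\eps/2$ in the direction of $\mu_A$. If $g=0$,
it holds whenever $|N_v(\frac12)|\le\eps/2$. Now \eqref{eq:q} follows from
Lemma~\ref{lem:column}(i).

\emph{Step 3: many competitors.} The events $U_j$ need not be independent.
However, the conditioning in Step 2 determines $U_l$ for every $l\ne j$. So on
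$E$, with all indices in $J_A$,
\[
 \Pr\Bigl(\bigcap_{l\le j}U_l^c\Bigm|\mF\Bigr)
 \le(1-q)\Pr\Bigl(\bigcap_{l<j}U_l^c\Bigm|\mF\Bigr)
 +\Pr\bigl(\|R^j-R\|_\infty>2L^{-2}\bigm|\mF\bigr).
\]
We iterate, take expectations, and use \eqref{eq:RW} with
$\|R^j-W\|_\infty\le b\le L^{-2}$. Since $q|J|\ge L^{28}/2$, the probability
that $E$ holds and all $U_j$ fail is at most
\[
 e^{-q\alpha|J|/4}+p\,e^{-cL^{18}}\le e^{-L^{17}} .
\]
There are only $2n(p+1)^K=e^{O(L^{16})}$ choices of $D$ and the index, so a
union bound applies. Finally, Lemma~\ref{lem:shape}(a,c) and \eqref{eq:RW} show
that $E$ very likely holds for every medium node of $T^{-k}$, described as in
Step 1. Indeed, $|J_A|\ge\alpha|J|/2-K-O(L)\ge\alpha|J|/4$.

For the median split the argument is simpler. We reveal no traces, and $T_D$ may
use only the features in $D$. The height is at most $\lceil\log_2n\rceil<K$, so
Step 1 is immediate. In Step 2, we let $J_A$ be all candidates in $J\setminus D$
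and condition on $\mF_j$. Then \eqref{eq:q} follows from parts (i) and (iii) of
Lemma~\ref{lem:column}. Step 3 is unchanged.
\end{proof}

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:median}(a)}

Put $\lambda=\lambda(\rho)$ for the optimal split and $\lambda=\Lambda$ for the
median split. By \eqref{eq:range}, it suffices to show that
\begin{equation}\label{eq:goal}
 \Pr(k\text{ wins somewhere})\le np^{-\gamma-\lambda^2+o(1)}+np^{-1+o(1)} .
\end{equation}
Lemma~\ref{lem:shape}(b) handles the large nodes. When we condition on $\mF_k$
below, we assume that all medium nodes of $T^{-k}$ are regular and that
$\|Y\|_\infty,\|R^k\|_\infty\le C\sqrt L$. This event is very likely and belongs
to $\mF_k$.

\paragraph{Interior splits at medium nodes.}
Very likely, $\psi(a_A)\ge\lambda-o(1)$ at every medium node. For the optimal
split this holds because $\lambda=\min\psi$. For the median split it follows
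from Lemma~\ref{lem:shape}(d), since $\psi$ is $1$-Lipschitz and
$\psi(a)\ge(1-\rho)a$.

Fix $0<\eps<\lambda(\rho)/4$. Apply Lemma~\ref{lem:column}(iii) to column $k$ at
every medium node, and combine it with \eqref{eq:mu} and
Lemma~\ref{lem:compete}. Outside an event of probability $O(p^{-5})$, a win by
an interior split at a medium node $A$ implies, for some $u\in\Gamma_\delta$,
\begin{equation}\label{eq:need}
 |N_{v_A}(u)|\ge\max\{1,a_A+\sqrt\gamma\}-\eps-\rho a_A-o(1)
 \ge\lambda-\eps-o(1).
\end{equation}

A union bound over all nodes would lose a factor of about $s$, so we group the
nodes first. The minimal medium nodes are disjoint. Hence the medium nodes are
covered by at most $n/m_0$ chains under inclusion. For $A'\subseteq A$ we have
$\sum_{i\in A'}(Y_i-\bar Y_A)(Y_i-\bar Y_{A'})=V_{A'}$, and therefore
\[
 \|v_A-v_{A'}\|_2^2=2-2\sqrt{V_{A'}/V_A}\,.
\]
Since $1\le V_A\le p^2$, each chain divides into $O(L^{17})$ groups on which
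$V_A$ varies by a factor at most $1+L^{-16}$. Vectors in the same group are at
distance at most $L^{-8}$. Represent each group by its largest node, and fix an
$L^{-16}$-net of $\Gamma_\delta$ with $O(L^{16})$ points. All of this is
determined by $\mF_k$.

By Lemma~\ref{lem:column}(ii), outside an event of probability $O(p^{-5})$,
\eqref{eq:need} implies that $|N_{v_A}(u)|\ge\lambda-2\eps$ for a representative
$A$ and a net point $u$. There are $O(nL^{34}/s)$ such pairs. By
Lemma~\ref{lem:column}(i), this has probability at most
$np^{-\gamma-(\lambda-2\eps)^2+o(1)}$. Since $\eps$ is arbitrary, we obtain the
first term of \eqref{eq:goal}.

\paragraph{End splits and small nodes.}
Here we compare $k$ with an inactive feature. Let $P_1$ be the law of $X^k$
given $\mF_k$, and let $P_0$ be uniform on $[0,1]^n$. With $\mF_k$ held fixed,
let $\mE\subseteq[0,1]^n$ be the set of columns with which $k$ would win
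somewhere. Suppose we replace $X^k$ by an independent uniform column and keep
$Y$. Then $k$ becomes exchangeable with the $p-s$ inactive features. A tree has
fewer than $n$ splits, so
\begin{equation}\label{eq:sym}
 \E\,P_0(\mE)\le n/(p-s).
\end{equation}

Consider two families of subsets of $\mE$.
\begin{itemize}
\item For each maximal small node $A$, let $\mE_A$ be the event that $k$ wins at
$A$ or below. It depends on fewer than $m_0$ entries, namely those in $A$.
\item For each maximal medium node $A$, let $\mE_A$ be the event that $k$ wins
by an end split at $A$ or below. It depends on the traces of at most $M$
entries, namely those in $A$.
\end{itemize}
By \eqref{eq:density}, the likelihood ratio of $P_1$ to $P_0$ for one entry or
one trace is $1+O(\sqrt{L/s})$. Under $P_0$ it has mean one. Its variance is
$O(L/s)$ for an entry and $O(\delta L/s)$ for a trace. Fix $r\ge2$. By Taylor
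expansion, its $r$-th moment exceeds one by at most a constant times its
variance. Since $m_0L/s=1$ and $M\delta L/s\le1$, the likelihood ratio for all
the variables on which $\mE_A$ depends has bounded $r$-th moment. H\"older's
inequality gives, for a constant $C_r\ge1$,
\[
 P_1(\mE_A)\le C_rP_0(\mE_A)^{1-1/r}
 \le C_rp^{3/r}\bigl(P_0(\mE_A)+p^{-3}\bigr).
\]
Within either family the nodes are disjoint, so the events are independent under
$P_0$. This gives $\min\{1,\sum_AP_0(\mE_A)\}\le2P_0(\bigcup_A\mE_A)$. Hence,
for each family,
\[
 P_1\Bigl(\bigcup_A\mE_A\Bigr)\le C_rp^{3/r}\bigl(2P_0(\mE)+p^{-2}\bigr).
\]
Take expectations and use \eqref{eq:sym}. Since $r$ is arbitrary, we obtain the
second term of \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:median}(b)}

The shape of a median tree depends only on $n$. We refer to a position in it by
its \emph{address}, the sequence of left and right turns from the root.

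Choose $h$ with $a:=a(n2^{-h})\in[a_*,\sqrt2a_*)$, so that $\psi(a)=\Lambda$.
The nodes at depth $h$ have size $\Theta(sL)$ and are medium. Their number is
\[
 H=2^h=np^{-\gamma+o(1)}\ge p^{\Lambda^2+\eps-o(1)} .
\]
Put $t=\max\{1,a+\sqrt\gamma\}$ and $\eta=\eps/60$. Call a node at depth $h$
\emph{calm} if its chosen split has score at most $t+\eta$.

\paragraph{Step 1: most nodes are calm.}
A feature may be used several times on one path, and we must account for this.
Fix an address of length $h$, a feature $j$, and a set $I$ of $O(\log L)$ depths
less than $h$. Follow the address from the root. At depths in $I$ split on $j$,
and at other depths use the best split on a feature other than $j$. Let $A$ be
the node reached.

Condition on $\mF_j$. At each depth in $I$, condition also on which samples
leave the path and on their entries in column $j$. This determines $A$. Each
such step only tells us that the remaining entries lie on one side of a known
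value. So the entries on $A$ are still independent, with their laws restricted
to a common interval. Lemma~\ref{lem:column} therefore applies with
$|\mu|\le|\mu_{A,j}|$, provided that $A$ is regular and
$\|R^j\|_\infty\le C\sqrt L$. Suppose also that $|\mu_{A,j}|\le a+\eta/4$. Then
the conditional probability that $j$ scores more than $t+\eta$ at $A$ is at most
\[
 p^{-(\sqrt\gamma+\eta/2)^2+o(1)}\ \text{ if }j\in S,\qquad
 p^{-(1+\eta/2)^2+o(1)}\ \text{ if }j\notin S .
\]
In the second case we used $\mu=0$. There are $L^{O(\log L)}=p^{o(1)}$ sets $I$,
so these bounds sum to $o(1)$ over all $j$ and $I$.

For each $j$, the node of $T$ at this address arises by taking $I$ to be the
depths at which its ancestors split on $j$. By Lemma~\ref{lem:shape} and
\eqref{eq:mu}, it is very likely that $|I|=O(\log L)$ and that the three
conditions above hold for all $j$. So each address is calm with probability
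$1-o(1)$. Let $E_0$ be the event that at least $3H/4$ nodes of $T$ are calm. By
Markov's inequality, $\Pr(E_0)=1-o(1)$.

\paragraph{Step 2: active features have large importance.}
Fix $k\in S$. Call a node of $T^{-k}$ at depth $h$ \emph{covered} if $k$ wins
there or at an ancestor. Let $A$ be a node of $T^{-k}$ at depth $h'\le h$. Very
likely, its chosen split has gain at least $c|A|/s$ if $A$ is large, and at
least $L$ if $A$ is medium. This follows from Lemmas~\ref{lem:shape}(b,d) and
\ref{lem:compete}. In both cases the gain is at least $c\,2^{h-h'}/L$. Summing
over the topmost nodes at which $k$ wins, we get
\begin{equation}\label{eq:covered}
 n\,\MDI_k\ge(c/L)\cdot\#\{\text{covered nodes}\}.
\end{equation}

If at least $H/4$ nodes are covered, then \eqref{eq:covered} exceeds
$p^{\eps/2}$. Otherwise at least $3H/4$ nodes of $T^{-k}$ at depth $h$ are also
nodes of $T$. On $E_0$, at least $H/2$ of them are calm in $T$, and hence in
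$T^{-k}$. Very likely, they are also regular and satisfy
$|\mu_{A,k}|\ge\rho a-\eta$.

Let $E_k$ be the event that $\|R^k\|_\infty\le C\sqrt L$ and that $T^{-k}$ has
at least $H/2$ calm regular nodes with $|\mu_{A,k}|\ge\rho a-\eta$. It belongs
to $\mF_k$. These nodes are disjoint, so given $\mF_k$, feature $k$ wins at them
independently. Since $t-\rho a=\Lambda<1$, Lemma~\ref{lem:column}(i,iii) shows
that each win has probability at least
\[
 p^{-(\Lambda+3\eta)^2-o(1)}\ge p^{-\Lambda^2-\eps/4-o(1)} .
\]
By the Chernoff bound, on $E_k$ there are very likely at least
$p^{3\eps/4-o(1)}$ wins. Then \eqref{eq:covered} again exceeds $p^{\eps/2}$. We
have shown that $\Pr(E_0\cap\{n\,\MDI_k<p^{\eps/2}\})=O(p^{-5})$. A union bound
over $k\in S$ proves the first assertion.

\paragraph{Step 3: inactive features have small importance.}
By Lemma~\ref{lem:shape}(d), it suffices to show that each inactive feature is
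used fewer than $r=\lceil2/\eps\rceil$ times. Condition on $Y$. The \emph{key}
of $j$ at $A$ is the pair consisting of the gain of its median split and the
priority $\omega_{A,j}$. Keys are ordered lexicographically. If column $j$
orders $A$ uniformly at random and the priority is independent of that order,
the key has an atomless law that depends only on $Y$ and $A$. Call $j$
\emph{lucky} at $A$ if its key lies in the upper tail of mass $q=L^3/p$ of this
law.

Each node of $T$ is reached by a sequence of $O(L)$ features and turns, and
there are $e^{O(L^2)}$ such sequences. For a fixed sequence, at least $p/2$
inactive features do not occur in it. They are lucky at its endpoint
independently, so all are unlucky with probability at most $e^{-L^3/2}$. Very
likely, then, every internal node has a lucky feature, and so every chosen
feature is lucky.

Now fix $j\notin S$ and $r$ internal addresses. Grow a tree in breadth-first
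order, splitting on $j$ at these addresses and on the best other feature
elsewhere. Consider the moment when we reach one of the $r$ addresses. The
current node is either disjoint from an earlier node or contained in one of its
children. Permuting column $j$ within the current node therefore changes none of
the earlier partitions or keys. Given those, its order is uniform and its
priority is fresh. So $j$ is lucky at all $r$ addresses with probability $q^r$.

If these addresses are the first $r$ at which $T$ uses $j$, then the two trees
agree up to the last of them. Hence the probability that some inactive feature
is used $r$ times is at most
\[
 p\,(nq)^r+O(p^{-5})\le p\,(p^{-\eps}L^3)^r+O(p^{-5})=o(1).
\]
This proves the second assertion. \qed

\section{Conclusion}\label{sec:conclusion}

The $O(s\log p)$ guarantee for stumps relies on scoring every feature on the
whole sample. A greedy tree keeps one feature per node, and we have shown that
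this can cost a power of $p$ in the same linear model, at any height. For median
splits we found the exact power whenever the threshold is below $p$. For optimal
splits we proved only the lower bound, and the exact exponent remains open. Our
results also leave open the case $n>p$, and forests that use bootstrap samples,
a vanishing fraction of candidate features, or very many trees.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:column}}

(i) The variable $LN_v(u)$ is a sum of independent centered terms of size
$O(L^{-19}\sqrt{L/\delta})=o(1)$. The densities are $1+o(1)$, so its variance is
$(\frac12+o(1))L$. Hence $\log\E e^{tLN_v(u)}=(t^2/4+o(1))L$ for each fixed $t$,
and \ref{P3} gives the tail estimate. The estimate holds along every sequence of
admissible parameters and the tail is monotone in $x$, so it is uniform as
stated.

Integrating \eqref{eq:density} gives
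$\Pr(\xi_i>u)=1-u+\frac12u(1-u)\theta_i+O(L/s)$. The last term contributes
$O(\sqrt M\,L/(s\sqrt{L\delta}))=o(1)$ to the normalized sum. This proves the
identity.

(ii) By \ref{P1} with $t=30L$ and a union bound, $N_v$ and $N_{v'}$ are $O(1)$
on all of $\Gamma_\delta$, except with probability $O(p^{-7})$. The numerators
of $N_v(u)$ and $N_{v'}(u')$ differ by a sum of independent centered terms of
size $O(L^{-19})$. Its variance is $O(\|v-v'\|_2^2+|u-u'|)=O(L^{-16})$. Apply
\ref{P1} again, with a union bound over the $O(p^{20})$ pairs. All these
differences are $O(L^{-15/2})$, except with probability $O(p^{-7})$. The
denominators are at least $\sqrt{L\delta}=L^{-13/2}$, and their ratio is
$1+O(L^{-2})$. So $N_v(u)-N_{v'}(u')=O(1/L)$.

(iii) With probability $1-O(p^{-7})$, the following two statements hold. First,
any two $\xi_i$ differ by more than $p^{-10}$, so every split has a threshold in
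$\Gamma$. Second, by Hoeffding's inequality, the fraction $\hat u$ of entries
below each $u\in\Gamma$ satisfies
$|\hat u-u|=O(\sqrt{L/m_0})=O(L^{-24})$.

For $u\in\Gamma_\delta$, replacing $\hat u$ by $u$ in \eqref{eq:score} therefore
changes the score by a factor $1+O(L^{-10})$. Since $N_v(u)=O(1)$ and
$\mu=O(L^{3/2})$, this is an additive change of $o(1)$. The claim for interior
splits now follows from (i) and $\sum_iv_i=0$. The median split has a threshold
within $O(L^{-24})$ of $\frac12$, so its claim follows from (ii) with $v'=v$.
\qed

\subsection{Proof of Lemma \ref{lem:shape}}

(a) The variables $Y_i$ and $W_i$ have bounded sub-Gaussian norms. For the
candidates, generate the at most $2n$ nodes one at a time. Each new node has
fresh priorities. By Hoeffding's inequality for sampling without replacement, it
has fewer than $\alpha|J|/2$ candidates in $J$ with probability at most
$e^{-c|J|}$.

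For the other parts, let $d=\lceil6L/\rho^2\rceil$. A \emph{box} is a product of
intervals with endpoints in $\Gamma$, at most $d$ of which differ from $[0,1]$.
Very likely, any two entries of the same column differ by more than $p^{-10}$.
Every split then has a threshold in $\Gamma$, and every node of depth at most
$d$ is the set of samples in a box.

There are $e^{O(L^2)}$ boxes. Given the set $A$ of the $m\ge1$ samples in a
fixed box $Q$, these samples are i.i.d., with features uniform on $Q$ and
independent noise. We apply sub-Gaussian concentration, \ref{P2} and
sub-exponential concentration, each with failure probability $e^{-CL^2}$. Very
likely, the following statements hold for all boxes.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} The mean $\bar Y_A$ is within $CL/\sqrt m$ of the mean response
on $Q$.
\item\label{B2} On $A$, the empirical distribution functions of the response and
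of each feature are uniformly within $CL/\sqrt m$ of their distribution
functions on $Q$.
\item\label{B3} If $m\ge m_0$, then $V_A=(\sigma^2+o(1))m$ and
$\sum_{i\in A}(Y_i-\bar Y_A)W_i=(1+o(1))m$.
\end{enumerate}
For \ref{B3}, note that on $Q$ the response has variance $\sigma^2-O(db^2)$ and
covariance one with the noise.

Consider a node of depth less than $d$, whose box has side length $w_j$ in
coordinate $j$. Wherever this side is cut, the mean responses on the two parts
differ by $\beta_jw_j/2$. By \ref{B1}, every split on $j$ satisfies
\begin{equation}\label{eq:gain}
 \sqrt G=\tfrac12\sqrt{m\hat u(1-\hat u)}\;|\beta_j|w_j+O(L).
\end{equation}

(b) Let $J_0$ index the $\lceil s/2\rceil$ largest values of $|\beta_j|$, and
let $b'$ be the smallest of these values. Then $b'\ge\rho b$, and $b'=b$ for
two-level $\beta$. Consider a large node of depth less than $d$. By (a) applied
to $J_0$, it has a candidate $j\in J_0\setminus\{k\}$ with $w_j=1$. We have
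$b\sqrt m\ge L^{3/2}$. Applying \eqref{eq:gain} to the median split on this
candidate shows that the chosen split has $\sqrt G\ge(1-o(1))\,b'\sqrt m/4$.

If the chosen split is on feature $j$, then \eqref{eq:gain} also gives
\begin{equation}\label{eq:balance}
 2\sqrt{\hat u(1-\hat u)}\;w_j\ge\rho-o(1).
\end{equation}
So each child has at most $(1-\rho^2/5)m$ samples. Since $n\le p$, all large
nodes have depth less than $d-1$, and the gain bound holds for all of them. In
the two-level case, a split on a weak feature has
$\sqrt G\le(\rho+o(1))\,b\sqrt m/4$ by \eqref{eq:gain}. It therefore does not
win.

(c) Let $A_0$ be the maximal medium node containing $A$. It is the root or a
child of a large node, so it is the sample set of a box. On any box, the
response has density at most one, because of the Gaussian noise. By \ref{B2}, an
interval of length $L^{-4}/4$ contains at most
$ML^{-4}/4+CL\sqrt M\le m_0/2$ responses from $A_0$. So at least $m_0/2$
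responses in $A$ are at distance at least $L^{-4}/8$ from $\bar Y_A$. This gives
$V_A\ge sL^{-9}/128$, and with (a) it shows that $A$ is regular.

Now let $j$ be a feature that the box of $A_0$ does not restrict. By \ref{B2},
at most $2\delta M+CL\sqrt M\le3\delta M$ samples of $A_0$ have
$X_{ij}\notin[\delta,1-\delta]$.

(d) A median tree has height $\lceil\log_2n\rceil<d$, so \ref{B3} applies to all
medium nodes and \eqref{eq:gain} to all splits. By \ref{B3},
$\langle v_A,W\rangle=(1+o(1))\sqrt m/\sigma$, which gives the formula for
$a_A$. By \eqref{eq:gain}, splits on inactive features have gain $O(L^2)$.

A path contains $O(\log(M/m_0))=O(\log L)$ medium nodes. At a large node, a
split on $j$ requires $w_j\ge\rho-o(1)$ by \eqref{eq:balance}, and it multiplies
$w_j$ by $\frac12+o(1)$ by \ref{B2}. So each feature is used at $O(1)$ large
nodes of the path. \qed

\subsection{Proof of Corollary \ref{cor:forest}}

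Each tree is grown on an i.i.d.\ sample of size at most $n$, and stopping or
pruning only removes splits. By Theorem~\ref{thm:lower}, the expected number of
weak features used in the forest is at most
$sBn\,p^{-\min\{\kappa(\rho),1\}+o(1)}\le sp^{-\eps+o(1)}$. Markov's inequality
gives the claim. The forest has fewer than $Bn=o(p)$ splits, so some inactive
features are unused as well, and they tie with the unused active ones. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}

(a) If $\nu>\kappa(\rho_*)$, apply Theorem~\ref{thm:median}(b) with
\eqref{eq:range}. For the converse, scale a two-level vector so that its norm
runs from $1$ to $2$. The ratio $b^2/\sigma^2$ then increases continuously by a
factor $13/4>2$. So for each $n$ there is a two-level $\beta\in\mB$ and an
integer $h$ with $a(n2^{-h})=a_*$. For this vector $\Lambda=\lambda(\rho_*)$. By
Theorem~\ref{thm:median}(a), a given weak feature has zero importance with
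probability $1-o(1)$, and then $T$ does not recover $S$.

(b) Choose a real $x\in[p^\nu,2p^\nu)$ such that $a(x2^{-h})=1-\sqrt\gamma$ for
some integer $h$. Put
\[
 n_1=\lceil x\rceil,\qquad
 n_2=\Bigl\lceil\frac{2x}{(\rho+\sqrt2\,(1-\rho))^2}\Bigr\rceil .
\]
Then $n_1<n_2<2n_1$ for large $p$. Moreover,
$a(n_12^{-h})\to1-\sqrt\gamma$ and $a(n_22^{-h})\to\sqrt2a_*$. It follows that
$\Lambda(\beta,n_1)\to\lambda(\rho)$ and $\Lambda(\beta,n_2)\to\lambda(\rho_*)$.
Apply Theorem~\ref{thm:median}(b) to $n_1$ and Theorem~\ref{thm:median}(a) to
$n_2$. \qed

\end{document}
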